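\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\inn}{\hbox{\bf in}}
\newcommand{\out}{\hbox{\bf out}}
\newcommand{\lar}{\leftarrow}
\newcommand{\cln}{\!:\!}
\newcommand{\Rev}{\mathit{Rev}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The cost of shifting annotated revision programs over $[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shifting theorem of Marek, Pivkina and Truszczy\'nski transfers an
annotated revision program from one initial database to another at linear
cost, provided that the databases are related by a conflation-preserving
order isomorphism. We determine how far it can be extended when all that is
required is a one-to-one correspondence between consistent justified
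revisions. We take annotations from $[0,1]$ and consider fixed finite
databases, with at least two atoms, in which the evidence for and against
each atom sums to at least $1$. If the sum exceeds $1$ for $c$ atoms and
equals $1$ for $k$ atoms, we call $e=c+\lfloor k/2\rfloor$ the rank of the
database. We show that the largest number of consistent justified revisions
under a program with $m$ rules is $m^{e+o(1)}$, and that shifting from rank
$e$ to rank $e'$ takes $m^{e/e'+o(1)}$ rules in the worst case. The main tool
is a geometric theorem: for fixed $d$, the complement of $m$ axis-parallel
boxes in a $d$-dimensional grid has at most $m^{\lfloor d/2\rfloor+o(1)}$
minimal points. Thus, the exponent known for orthants holds for arbitrary
boxes.
\end{abstract}

\section{Introduction}

A revision program describes conditions on a database together with the
changes that may be made in order to meet them. Its meaning is given by the
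{\em justified revisions} of an initial database \cite{mt98}. For ordinary
revision programs the choice of the initial database is inessential. By the
{\em shifting theorem} of \cite{mpt99}, a program $P$ applied to a database
$I$ can be replaced by a program $P'$ applied to any other database $I'$, so
that the justified revisions are in one-to-one correspondence and $P'$ is no
larger than $P$.

Fitting \cite{fit95} attached degrees of confidence to the statements
$\inn(a)$ and $\out(a)$ of which revision rules are built. A database then
gives each atom a pair of annotations, the evidence for it and the evidence
against it. Marek, Pivkina and Truszczy\'nski \cite{mpt02} revised Fitting's
semantics and extended the shifting theorem to it. Their result
\cite[Theorem 6.4]{mpt02} applies when $I'$ is the image of $I$ under an order
isomorphism that preserves conflation. They note that an annotated database
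cannot be shifted to every other one. This raises two questions. Which other
shifts are possible, and how large must the shifted program be?

\begin{example}\label{first}{\rm
Suppose that we have fully contradictory reports on two atoms:
$I(a)=I(b)=\langle 1,1\rangle$. Choose $s$ numbers strictly between $0$ and
$1$. For each chosen number $t$ and each $x\in\{a,b\}$, take the rules
\[
(\inn(x)\cln t)\lar(\inn(x)\cln t)\qquad\mbox{and}\qquad
(\out(x)\cln 1-t)\lar(\out(x)\cln 1-t).
\]
They allow each contradiction to be settled at any of the values
$\langle t,1-t\rangle$. Thus, $4s$ rules yield $s^2$ consistent justified
revisions. The same number of revisions can be obtained from the database
$I'(a)=I'(b)=\langle 0,1\rangle$, but we will see that this takes
$\Omega(s^2)$ rules.
}\hfill$\Box$
\end{example}

Our goal is to find the exponent of this growth. We work with the lattice
$[0,1]$, on which the semantics of \cite{fit95} and \cite{mpt02} agree, and
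with fixed finite universes of at least two atoms. We ask very little of a
shift: {\em some} one-to-one correspondence, which may depend on the program,
between the consistent justified revisions. Our lower bounds therefore apply
to every method of shifting that preserves these revisions.

Call a database {\em complete} if the two annotations of each atom sum to at
least $1$. If the sum is greater than $1$ for $c$ atoms and equal to $1$ for
$k$ atoms, the {\em rank} of the database is $c+\lfloor k/2\rfloor$. Our main
result is that shifting a program with $m$ rules from a complete database of
rank $e$ to a complete database of rank $e'$ is always possible, and that in
the worst case it takes
\[
m^{e/e'+o(1)}
\]
rules. Hence, for complete databases, a shifting theorem with almost linear
cost holds if and only if the rank does not decrease. For instance, passing
from three contradictory atoms to three atoms with the value
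$\langle 0,1\rangle$ takes $m^{3+o(1)}$ rules.

The lower bound rests on counting justified revisions. Extremal questions of
this kind were studied for stable models by Cholewi\'nski and Truszczy\'nski
\cite{ct99} and by Lonc and Truszczy\'nski \cite{lt06}. In their setting the
number of atoms grows and the bounds are exponential. Here the atoms are fixed
and the number of annotations grows, which makes the problem geometric. Each
rule excludes an axis-parallel box, and revisions give rise to minimal points
outside these boxes.

If the boxes are $m$ lower orthants in dimension $d$, the largest number of
minimal points outside them is $\Theta(m^{\lfloor d/2\rfloor})$. This is a
relative of the upper bound theorem for polytopes, known in commutative
algebra, computational geometry and multicriteria optimization
\cite{bps98,krsv08,jl20}. Its proofs do not apply to arbitrary boxes, whose
complement may have $\Omega(m^d)$ components. Incomparability of the minimal
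points gives the bound $O(m^{d-1})$, and the space partition of Overmars and
Yap \cite{oy91} gives $O(m^{d/2})$. We prove the bound
$m^{\lfloor d/2\rfloor+o(1)}$, whose exponent is optimal. To our knowledge it
is new for every odd $d\geq 3$.

The paper is organized as follows. In Section \ref{prelim}, we recall the
semantics and define the cost of shifting. In Section \ref{boxes}, which can
be read on its own, we prove the geometric theorem. In Section \ref{number},
we use it to count justified revisions, and we construct programs with any
prescribed number of consistent revisions. In Section \ref{cost}, we prove the
main result. We also give a weaker, but still superlinear, lower bound for
shifting a database with only contradictory atoms to an arbitrary consistent
database on the same atoms. Section \ref{concl} lists the questions that
remain open.

\section{Preliminaries}\label{prelim}

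We recall the definitions of \cite{mpt02}, specialized to the lattice $[0,1]$
with the complement $1-\alpha$. Every universe $U$ in this paper is finite and
has at least two atoms. Asymptotic notation refers to the number of rules,
with the universes fixed. Logarithms are binary.

The {\em revision atoms} are $\inn(a)$ and $\out(a)$, for $a\in U$. These two
are {\em dual} to each other, and $l^D$ denotes the dual of $l$. A {\em
valuation}, or {\em database}, $B$ assigns a number $B(l)\in[0,1]$ to each
revision atom $l$. We write $B(a)=\langle B(\inn(a)),B(\out(a))\rangle$. The
symbols $\leq_k$, $\otimes$ and $\oplus$ stand for the coordinatewise order,
minimum and maximum. The {\em conflation} of $B$ is given by
$(-B)(l)=1-B(l^D)$.

An atom $a$ with $B(a)=\langle\alpha,\beta\rangle$ is {\em incomplete}, {\em
exact} or {\em contradictory} in $B$ according as $\alpha+\beta$ is less than,
equal to or greater than $1$. A valuation is {\em consistent} if it has no
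contradictory atoms, {\em complete} if it has no incomplete atoms, and {\em
exact} if it is both.

A {\em rule} has the form
$(l_0\cln\alpha_0)\lar(l_1\cln\alpha_1),\ldots,(l_r\cln\alpha_r)$, and a {\em
program} is a finite set of rules. A valuation $B$ satisfies $(l\cln\alpha)$
if $B(l)\geq\alpha$. A body never needs more than $2|U|$ members, so we
measure a program by the number of its rules. Let $T_P(B)(l)$ be the largest
$\alpha$ such that $(l\cln\alpha)$ is the head of a rule of $P$ whose body $B$
satisfies, or $0$ if there is no such rule. The operator $T_P$ is monotone,
and $B$ is a {\em model} of $P$ if $T_P(B)\leq_k B$.

The {\em reduct} $P_R|I$ keeps the rules whose bodies are satisfied by $R$,
and replaces by $(l\cln 0)$ each member $(l\cln\alpha)$ of their bodies that
is satisfied by $I$. Thus, for every valuation $X$,
\begin{equation}\label{reduct}
T_{P_R|I}(X)=T_P(R\otimes(I\oplus X)).
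\end{equation}
A valuation $R$ is a {\em $P$-justified revision} of $I$ if
$R=(I\otimes -C)\oplus C$, where $C$ is the least fixpoint of $T_{P_R|I}$. We
denote the set of {\em consistent} $P$-justified revisions of $I$ by
$\Rev(P,I)$.

We will use a description of justified revisions that avoids the reduct. The
necessity of its first condition is \cite[Lemma 5.4]{mpt02}. The second is an
annotated form of the view of inertia taken in \cite{pt97}.

\begin{lemma}\label{char}
A valuation $R$ is a $P$-justified revision of $I$ if and only if
\begin{enumerate}
\item[{\rm (i)}] $R=(I\otimes -T_P(R))\oplus T_P(R)$, and
\item[{\rm (ii)}] $R$ is the least model $M$ of $P$ such that
$I\otimes R\leq_k M$.
\end{enumerate}
\end{lemma}
Proof. Let $C$ be the least fixpoint of the operator (\ref{reduct}).

$(\Rightarrow)$ We have $R\leq_k I\oplus C$. Hence
$C=T_P(R\otimes(I\oplus C))=T_P(R)$. This gives (i) and shows that $R$ is a
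model. Let $M$ be a model with $I\otimes R\leq_k M$. Then
$R\otimes(I\oplus M)\leq_k M$, so $T_{P_R|I}(M)\leq_k M$. Therefore
$C\leq_k M$, and $R=R\otimes(I\oplus C)\leq_k M$.

$(\Leftarrow)$ Put $M=R\otimes(I\oplus C)$. Then
$T_P(M)=C\leq_k T_P(R)\leq_k R$, and so $C\leq_k M$. Thus, $M$ is a model with
$I\otimes R\leq_k M\leq_k R$. By (ii), $M=R$. Hence $C=T_P(R)$, and (i) says
that $R$ is a justified revision. \hfill$\Box$

\medskip
With $C=T_P(R)$, condition (i) reads
\begin{equation}\label{point}
R(l)=\max\{\min\{I(l),1-C(l^D)\},\,C(l)\}.
\end{equation}

\begin{definition}
Let $I$ and $I'$ be valuations, possibly on different universes. A program
$P'$ is a {\em shift} of $P$ from $I$ to $I'$ if there is a one-to-one
correspondence between $\Rev(P,I)$ and $\Rev(P',I')$. The {\em cost}
$\sigma_{I,I'}(m)$ is the least $m'$ such that every program with at most $m$
rules has a shift with at most $m'$ rules. It is $\infty$ if there is no such
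$m'$.
\end{definition}

An order isomorphism that preserves conflation also preserves consistency.
Hence, whenever \cite[Theorem 6.4]{mpt02} applies, it gives
$\sigma_{I,I'}(m)=O(m)$.

\begin{definition}
The {\em rank} of a complete valuation $I$ with $c$ contradictory atoms and
$k$ exact atoms is $e(I)=c+\lfloor k/2\rfloor$.
\end{definition}

Since there are at least two atoms, $e(I)\geq 1$.

\section{Minimal points outside a union of boxes}\label{boxes}

A {\em grid} is a product $Z=Z_1\times\cdots\times Z_d$ of finite nonempty
chains, ordered coordinatewise. A {\em box} is a product
$B=B_1\times\cdots\times B_d$ of nonempty intervals $B_i\subseteq Z_i$. Given
a family $\cal B$ of boxes, a point is {\em free} if it belongs to no member
of $\cal B$. Let $g_d(m)$ be the largest number of minimal free points, over
all $d$-dimensional grids and all families of at most $m$ boxes. We put
$g_0(m)=1$ and $[d]=\{1,\ldots,d\}$. In the rest of this section $d\geq 1$ is
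fixed.

If $x$ is a minimal free point, then $x_i$ is either the least element of
$Z_i$ or the successor of $\max B_i$ for some $B\in\cal B$. Hence, at most
$m+1$ values occur in each coordinate, and $g_d(m)\leq(m+1)^d$. Minimal free
points remain so if we delete the unused values, and also if we add new values
on top of the chains. We may therefore assume that
\begin{equation}\label{grid}
Z=\{0,\ldots,2^L-1\}^d,\qquad L=\lceil\log(m+1)\rceil.
\end{equation}

Let $Q$ be any box. We say that $B\in\cal B$ {\em cuts $Q$ in direction $i$}
if $\emptyset\neq B_i\cap Q_i\neq Q_i$. In that case $Q_i$ contains an
endpoint of $B_i$. A set $S\subseteq[d]$ is {\em closed for $Q$} if no member
of $\cal B$ cuts $Q$ both in a direction from $S$ and in a direction outside
$S$.

\begin{lemma}\label{closed}
Let $S$ be closed for $Q$, and let $x,y\in Q$ be minimal free points. If
$y_i\leq x_i$ for all $i\in S$, then $y_i=x_i$ for all $i\in S$.
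\end{lemma}
Proof. Let $z$ agree with $y$ on $S$ and with $x$ elsewhere. Then $z\in Q$ and
$z\leq x$. Suppose that $z\in B$ for some $B\in\cal B$. Then
$Q_i\subseteq B_i$ for each direction $i$ in which $B$ does not cut $Q$. If
$B$ cuts $Q$ in no direction from $S$, we get $x\in B$. Otherwise, $B$ cuts
$Q$ in no direction outside $S$, and we get $y\in B$. Both are impossible.
Thus, $z$ is free, and $z=x$ by minimality. \hfill$\Box$

\medskip
Together with the partition of Overmars and Yap \cite{oy91}, whose
construction we repeat, this lemma settles the case of even $d$.

\begin{theorem}\label{half}
$g_d(m)=O(m^{d/2})$.
\end{theorem}
Proof. Let $r=\lceil\sqrt m\,\rceil$. For $i=0,\ldots,d$ we partition $Z$ into
$O(r^i)$ boxes of the form
$Q_1\times\cdots\times Q_i\times Z_{i+1}\times\cdots\times Z_d$. For each of
them, at most $ir$ members of $\cal B$ will cut it in one of the first $i$
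directions, and none in two of these directions.

For $i=0$ take $Z$ itself. Let $Q$ be a box obtained at stage $i<d$. Each
interval $B_{i+1}$ is delimited by at most two gaps between consecutive
elements of $Z_{i+1}$. List all these gaps in order, with multiplicities, and
split $Z_{i+1}$ at every $r$th of them. Split it also at the gaps of those
members that cut $Q$ in one of the first $i$ directions. This divides $Q$ into
$O(r)$ boxes. Each is cut in direction $i+1$ by at most $r$ members, none of
which cuts it in an earlier direction.

For a box obtained at stage $d$, every set $\{i\}$ is closed. By Lemma
\ref{closed}, such a box contains at most one minimal free point.
\hfill$\Box$

\medskip
For odd $d$ we have to save a further factor of nearly $\sqrt m$. The plan is
to reveal the binary digits of a random minimal free point gradually. Once
substantially more than $\log m$ bits of information about two coordinates are
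known, no box links them any more. Thus, each pair of coordinates has a budget
of about $\log m$ bits. We will show that the digits can be revealed in such
an order that all the information is paid for by a decrease in the largest
remaining budget of a {\em matching}.

We need two combinatorial facts. The first is due to Engel, Mitsis, Pelekis
and Reiher \cite[Section 2]{empr20}.

\begin{lemma}\label{peel}
Let $S$ be finite and nonempty. Let $W\subseteq\mathbb{Z}^S$ be a finite set
in which no point is strictly smaller than another in every coordinate. Then
$W$ can be partitioned into sets $W_i$, $i\in S$, so that any two points of
$W_i$ that agree outside coordinate $i$ are equal.
\end{lemma}
Proof. Go through $S$ in order. At step $i$, move to $W_i$ each remaining
point that is the lowest remaining point on its line in direction $i$. A point
surviving all steps could be strictly lowered within $W$ in the last
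direction, then in the previous one, and so on. This contradicts the
assumption. \hfill$\Box$

\medskip
The second is a weighted form of Gallai's lemma, with the usual proof (see
\cite{lp86}). Consider a finite complete graph with real weights on its edges.
A matching, possibly empty, is {\em optimal} if its total weight is the
largest possible.

\begin{lemma}\label{gallai}
Suppose that every vertex is missed by some optimal matching. Let $S$ be a
connected component of the spanning subgraph formed by the edges of positive
weight. Then every optimal matching misses at most one vertex of $S$.
\end{lemma}
Proof. Suppose not. Choose an optimal matching $M$ and distinct $u,v\in S$
missed by $M$, so that the distance from $u$ to $v$ in the subgraph is as
small as possible. They are not adjacent, since otherwise we could add the
edge $uv$ to $M$. Let $t$ be an inner vertex of a shortest path between them.
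By our choice, $M$ covers $t$. Let $N$ be an optimal matching that misses $t$.
The component of $t$ in the symmetric difference $M\triangle N$ is a path
$\Pi$ starting at $t$. The matchings $M\triangle\Pi$ and $N\triangle\Pi$ have
together the same weight as $M$ and $N$, so both are optimal. The first misses
$t$. It also misses $u$ or $v$, since at most one of them is the other end of
$\Pi$. This contradicts our choice. \hfill$\Box$

\medskip
A vector $\lambda\in[0,1]^d$ will record which fraction of the digits of each
coordinate has been revealed. We write $\vee$ and $\wedge$ for the
coordinatewise maximum and minimum. For $S\subseteq[d]$, let $\lambda_S$ agree
with $\lambda$ on $S$ and be $0$ elsewhere. We abbreviate $\lambda_{\{i,j\}}$
to $\lambda_{ij}$, and we put $V(\lambda)=\{i:\lambda_i<1\}$.

\begin{definition}
A continuous nondecreasing function $h:[0,1]^d\to\mathbb{R}$ with
$h({\bf 0})=0$ is {\em admissible} if it has the following two properties.
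\begin{enumerate}
\item[{\rm (A1)}]
$h(\lambda\vee\mu)+h(\lambda\wedge\mu)\leq h(\lambda)+h(\mu)$ for all
$\lambda$ and $\mu$.
\item[{\rm (A2)}] Suppose that $\emptyset\neq S\subseteq V(\lambda)$ and that
$h(\lambda_{ij})>1$ for all $i\in S$ and $j\in V(\lambda)\setminus S$. Then,
for every $\mu\geq\lambda$ that agrees with $\lambda$ outside $S$, there is
$i\in S$ such that $h(\lambda\vee\mu_{S\setminus\{i\}})=h(\mu)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{limit}
Let $\eta=\limsup_{m\to\infty}\log g_d(m)/\log m$. There is an admissible
function $h$ with $h({\bf 1})=\eta$.
\end{lemma}
Proof. Let $m$ run through a sequence along which the ratio tends to $\eta$.
For each $m$, take a family attaining $g_d(m)$ in the grid (\ref{grid}). Write
coordinates with $L$ binary digits. For a point $x$, let $x^\lambda$ be the
tuple whose $i$th entry consists of the $\lfloor\lambda_iL\rfloor$ leading
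digits of $x_i$. The set $Q(x,\lambda)=\{y:y^\lambda=x^\lambda\}$ is a box.
Let $G(x,\lambda)$ be the graph on $[d]$ in which distinct $i$ and $j$ are
adjacent if some member of the family cuts $Q(x,\lambda)$ in both directions
$i$ and $j$.

Let $x$ be a minimal free point, let $\lambda\leq\mu$, and let
$S\neq\emptyset$ be closed for $Q=Q(x,\lambda)$. Consider the restrictions to
$S$ of the tuples $y^\mu$, for all minimal free points $y\in Q$, and read
their entries as integers. By Lemma \ref{closed}, they form a set $W$ to which
Lemma \ref{peel} applies. Fix a partition of $W$ as in that lemma, depending
only on $Q$, $\mu$ and $S$. The {\em label} of $x$ at $(\lambda,\mu,S)$ is the
index $i\in S$ of the part containing the restriction of $x^\mu$.

For a positive integer $K$, the {\em type} of $x$ is the list of all its
graphs and labels for $\lambda,\mu\in\{0,1/K,\ldots,1\}^d$. The number of
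types is bounded in terms of $K$ and $d$ alone. Let $K$ tend to infinity with
$m$ so slowly that this number is $2^{o(L)}$. Let $A$ be a largest set of
minimal free points of one type. Then $\log|A|/L\to\eta$. Let $X$ be uniformly
distributed on $A$, and put
\[
h_m(\lambda)=H(X^\lambda)/L,
\]
where $H$ is the Shannon entropy.

The function $h_m$ is nondecreasing, $h_m({\bf 0})=0$ and
$h_m({\bf 1})\to\eta$. The pair $(X^\lambda,X^\mu)$ determines
$X^{\lambda\vee\mu}$, and each of its members determines
$X^{\lambda\wedge\mu}$. Hence $h_m$ satisfies (A1), by the submodularity of
entropy. One more digit adds at most one bit of entropy, so
\[
|h_m(\lambda)-h_m(\mu)|\leq\sum_i|\lambda_i-\mu_i|+d/L.
\]
Pass to a subsequence that converges at all rational points. By the last
inequality, it converges uniformly to a continuous function $h$. Only (A2)
remains to be checked.

Let $\lambda$, $\mu$ and $S$ be as in (A2). Obtain $\lambda'$ and $\mu'$ by
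rounding all coordinates down to multiples of $1/K$. These vectors agree
outside $S$, satisfy $\lambda'\leq\mu'$, and tend to $\lambda$ and $\mu$. All
$x\in A$ have the same graph $G=G(x,\lambda')$.

Suppose that $ij$ is an edge of $G$. Then, for each $x\in A$, there is a
member $B$ of the family such that the $i$th and $j$th sides of
$Q(x,\lambda')$ contain endpoints of $B_i$ and $B_j$, respectively. Hence
$X^{\lambda'_{ij}}$ takes at most $4m$ values, and
\[
h_m(\lambda'_{ij})\leq\log(4m)/L=1+o(1).
\]
By the hypothesis of (A2), for large $m$ no edge of $G$ joins $S$ to
$V(\lambda)\setminus S$. A vertex $j\notin V(\lambda)$ is isolated, since
$\lambda'_j=1$ and the $j$th side of $Q(x,\lambda')$ is a single element.
Thus, $S$ is closed for $Q(x,\lambda')$ for every $x\in A$.

All points of $A$ have the same label $i$ at $(\lambda',\mu',S)$. Some $i$
occurs for infinitely many $m$, and we consider only these. The tuple
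$X^{\lambda'\vee\mu'_{S\setminus\{i\}}}$ determines the box $Q(X,\lambda')$
and all entries of $X^{\mu'}$ other than the $i$th. By the definition of the
label, it determines the $i$th entry, too. Therefore
$h_m(\lambda'\vee\mu'_{S\setminus\{i\}})=h_m(\mu')$, and (A2) follows by
taking the limit. \hfill$\Box$

\medskip
Property (A2) says that, whichever digits we reveal next in $S$, {\em some}
coordinate contributes nothing new. We will need a choice of digits for which
{\em each} coordinate is redundant given the others. We find it by means of
the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{kkm29}, which serves a
similar purpose in \cite{drw07}. It concerns closed subsets $F_i$, $i\in S$,
of a simplex with vertices indexed by $S$. If, for every nonempty
$J\subseteq S$, the face spanned by $J$ lies in $\bigcup_{i\in J}F_i$, then
the sets $F_i$ have a common point.

\begin{lemma}\label{budget}
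Every admissible function $h$ satisfies $h({\bf 1})\leq\lfloor d/2\rfloor$.
\end{lemma}
Proof. Fix $\theta>1$. For $\lambda\in[0,1]^d$, give each edge $ij$ of the
complete graph on $V(\lambda)$ the weight $\theta-h(\lambda_{ij})$. Let
$\Phi(\lambda)$ be the weight of an optimal matching. A matching on
$V(\lambda)$ is also a matching on $V(\mu)$ for all $\mu$ near $\lambda$, and
its weight varies continuously. Thus, $\Phi$ is lower semicontinuous, and the
set
\[
\Lambda=\{\lambda: h(\lambda)+\Phi(\lambda)\leq\theta\lfloor d/2\rfloor\}
\]
is compact. It contains $\bf 0$. Choose $\lambda\in\Lambda$ with the largest
sum of coordinates. We will show that $\lambda={\bf 1}$. This gives
$h({\bf 1})\leq\theta\lfloor d/2\rfloor$, and the assertion follows as
$\theta$ tends to $1$.

Suppose that $V=V(\lambda)$ is not empty. There are finitely many matchings,
and their weights are continuous. So we can choose $\delta$, with
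$0<\delta<1-\lambda_i$ for all $i\in V$, that has the following property. If
$\mu\in[0,1]^d$, $\mu\geq\lambda$ and $\sum_i(\mu_i-\lambda_i)=\delta$, then
$V(\mu)=V$ and each matching optimal for $\mu$ is optimal for $\lambda$. Call
such a vector $\mu$ a {\em step}. Write $[M]$ for the set of vertices covered
by $M$. We claim that some step $\mu$ satisfies
\begin{equation}\label{good}
h(\lambda\vee\mu_{[M]})=h(\mu)\quad
\mbox{for every matching $M$ optimal for $\lambda$.}
\end{equation}

\noindent
Case 1. Some $i\in V$ is covered by all matchings optimal for $\lambda$.
Obtain $\mu$ by adding $\delta$ to $\lambda_i$. Then
$\lambda\vee\mu_{[M]}=\mu$ for all these matchings.

\smallskip\noindent
Case 2. Every vertex of $V$ is missed by a matching optimal for $\lambda$. Let
$S$ be a component as in Lemma \ref{gallai}. For $i\in S$ and
$j\in V\setminus S$ we have $h(\lambda_{ij})\geq\theta>1$, so (A2) applies to
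$S$. The steps that agree with $\lambda$ outside $S$ form a simplex, whose
$i$th vertex is obtained by adding $\delta$ to $\lambda_i$. On this simplex
define, for $i\in S$,
\[
f_i(\mu)=h(\mu)-h(\lambda\vee\mu_{S\setminus\{i\}}),\qquad
F_i=\{\mu: f_i(\mu)=\max_{j\in S}f_j(\mu)\}.
\]
The function $f_i$ is continuous and nonnegative, and it vanishes when
$\mu_i=\lambda_i$. Hence, on the face spanned by $J$, the maximum is attained
by an index from $J$. By the KKM lemma, there is a step $\mu$ at which all the
$f_i$ are equal. By (A2), one of them is $0$. Thus, all of them are $0$. If
$M$ is optimal for $\lambda$, then Lemma \ref{gallai} gives
$S\setminus\{i\}\subseteq[M]$ for some $i\in S$. Since $f_i(\mu)=0$ and $h$ is
nondecreasing, (\ref{good}) holds.

\smallskip
This proves the claim. Take such a step $\mu$, and let $M$ be optimal for
$\mu$, hence also for $\lambda$. If a vector $\nu$ agrees with $\lambda$ in
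coordinates $i$ and $j$, then $\nu\wedge\mu_{ij}=\lambda_{ij}$, and (A1) gives
\[
h(\nu\vee\mu_{ij})-h(\nu)\leq h(\mu_{ij})-h(\lambda_{ij}).
\]
Starting from $\nu=\lambda$, apply this inequality to the edges of $M$ one
after another. This is possible because they are disjoint. Summing and using
(\ref{good}), we obtain
\[
h(\mu)-h(\lambda)=h(\lambda\vee\mu_{[M]})-h(\lambda)
\leq\sum_{ij\in M}\bigl(h(\mu_{ij})-h(\lambda_{ij})\bigr)
=\Phi(\lambda)-\Phi(\mu).
\]
Hence $\mu\in\Lambda$, contrary to the choice of $\lambda$. \hfill$\Box$

\medskip
Lemmas \ref{limit} and \ref{budget} yield the main result of this section.

\begin{theorem}\label{floor}
For every fixed $d$, the complement of $m$ boxes in a $d$-dimensional grid has
at most $m^{\lfloor d/2\rfloor+o(1)}$ minimal points.
\end{theorem}

The exponent cannot be lowered, since it is attained already by orthants
\cite{krsv08,jl20}.

\section{The number of justified revisions}\label{number}

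Let $\rho_I(m)$ be the largest value of $|\Rev(P,I)|$ over all programs $P$
with at most $m$ rules. We first bound it from above. Fix $I$ and such a
program $P$. By (\ref{point}), in every $P$-justified revision $R$ of $I$ the
value $R(l)$ belongs to the set
\[
Y_l=\{0,1,I(l)\}\cup\{\gamma:(l\cln\gamma)\mbox{ is a head in }P\}
\cup\{1-\gamma:(l^D\cln\gamma)\mbox{ is a head in }P\},
\]
which has at most $m+3$ elements.

Let $R\in\Rev(P,I)$. Since $T_P(R)\leq_k R$, equation (\ref{point}) gives
$R(l)\geq\min\{I(l),1-R(l^D)\}$. By consistency, it follows that
\begin{equation}\label{drop}
R(l)<I(l)\quad\mbox{implies}\quad R(l)+R(l^D)=1.
\end{equation}
If $a$ is contradictory in $I$, one of its annotations must decrease. Hence
$a$ is exact in $R$, and there are at most $m+3$ possibilities for $R(a)$.
Suppose now that $a$ is not contradictory in $I$. If $I(a)\leq_k R(a)$, we say
that $a$ is {\em kept}. A kept exact atom satisfies $R(a)=I(a)$. If $a$ is not
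kept then, by (\ref{drop}), exactly one of its two revision atoms $l$
satisfies
\[
R(l)=1-R(l^D)>1-I(l^D)\geq I(l).
\]
We then say that $a$ is {\em moved toward} $l$.

The {\em profile} of $R$ lists the values of $R$ on the atoms contradictory in
$I$, and tells for every other atom whether it is kept or toward which
revision atom it is moved. If $I$ has $c$ contradictory atoms, at most
$3^{|U|}(m+3)^c$ profiles occur.

\begin{lemma}\label{profile}
Consider a profile in which $p$ atoms are moved and $q$ atoms incomplete in
$I$ are kept. The number of members of $\Rev(P,I)$ with this profile is at
most $g_{p+2q}(m)$. It is also at most $(m+3)^{\max\{p-1,0\}}$.
\end{lemma}
Proof. We may assume that the profile occurs. Let $E_1$ consist of the $p$
revision atoms toward which atoms are moved. Let $E_2$ consist of the $2q$
revision atoms of the kept incomplete atoms. Put
\[
Z_l=\{t\in Y_l:t>1-I(l^D)\}\ \mbox{ for } l\in E_1,\qquad
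Z_l=\{t\in Y_l:t\geq I(l)\}\ \mbox{ for } l\in E_2,
\]
and let $Z$ be the product of these chains. For $z\in Z$, define a valuation
$R_z$ by $R_z(l)=z_l$ for $l\in E_1\cup E_2$ and $R_z(l^D)=1-z_l$ for
$l\in E_1$. On kept exact atoms let $R_z$ agree with $I$, and on contradictory
atoms with the profile. Every revision with the given profile equals $R_z$ for
a unique $z$.

Each value of $R_z$ is constant or is a monotone function of a single
coordinate of $z$. Hence, the points $z$ for which $R_z$ satisfies the body of
a given rule, but not its head, form a box or the empty set. We obtain at most
$m$ boxes, and $z$ is free exactly when $R_z$ is a model of $P$.

The valuation $I\otimes R_z$ has the value $1-z_l$ at $l^D$, for $l\in E_1$,
and its other values do not depend on $z$. Suppose that $R_z$ is a justified
revision, $y$ is free, and $y_l\leq z_l$ for all $l\in E_1$. Then
$I\otimes R_z\leq_k I\otimes R_y\leq_k R_y$. By Lemma \ref{char}(ii),
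$R_z\leq_k R_y$, and so $z\leq y$.

In particular, $z$ is a minimal free point, which proves the first bound.
Next, let $R_y$ and $R_z$ both be justified revisions, with $y\leq z$ on
$E_1$. Then $z\leq y$. Exchanging their roles, we get $y=z$. So a revision is
determined by any $p-1$ of its coordinates in $E_1$, and it is unique if
$p=0$. This proves the second bound. \hfill$\Box$

\medskip
We now turn to constructions. A choice among $s$ alternatives can be made with
$2s$ rules, using either one contradictory atom or two exact atoms.

\begin{lemma}\label{build}
Let $I$ be a complete valuation of rank $e$. For every integer $N\geq 0$ there
is a program $P$ with at most $2e(\lceil N^{1/e}\rceil+1)$ rules such that
$|\Rev(P,I)|=N$.
\end{lemma}
Proof. For $N=0$ take the facts $(\inn(a)\cln 1)\lar$ and
$(\out(a)\cln 1)\lar$. Let $N\geq 1$ and $s=\lceil N^{1/e}\rceil$. Form $e$
disjoint blocks, each consisting of one contradictory atom or of two exact
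atoms. We first consider each block separately. Below, $R$ is a consistent
justified revision on the block, and $C$ is its image under the operator of
the block's rules.

\smallskip\noindent
{\em A contradictory atom $a$.} Let $I(a)=\langle\alpha,\beta\rangle$. Choose
$1-\beta<t_1<\cdots<t_s<\alpha$, put $l=\inn(a)$, and take the rules
\[
(l\cln t_j)\lar(l\cln t_j),\qquad
(l^D\cln 1-t_j)\lar(l^D\cln 1-t_j)\qquad(1\leq j\leq s).
\]
Let $C(a)=\langle u,v\rangle$. Then $u<\alpha$, $v<\beta$ and $u+v\leq 1$. If
$u+v<1$, then (\ref{point}) gives
\[
R(l)+R(l^D)\geq\min\{\alpha,1-v\}+\min\{\beta,1-u\}>1,
\]
contrary to consistency. Thus, $u+v=1$ and $R(a)=C(a)$. Since
$u>1-\beta\geq 0$, we have $R(a)=\langle t_j,1-t_j\rangle$ for some $j$.
Conversely, each of these $s$ values is a fixpoint of the operator, equals its
own conflation, and lies below $I(a)$. So it satisfies both conditions of
Lemma \ref{char}.

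\smallskip\noindent
{\em Two exact atoms.} Choose revision atoms $l$ and $l'$, one for each atom,
with $I(l),I(l')\leq 1/2$. Choose $1/2<t_1<\cdots<t_s<1$ and take the rules
\[
(l\cln t_j)\lar(l'^D\cln 1-t_{s+1-j}),\qquad
(l'\cln t_j)\lar(l^D\cln 1-t_{s+1-j})\qquad(1\leq j\leq s).
\]
Since $C(l^D)=0$, equation (\ref{point}) gives
$R(l)=\max\{I(l),C(l)\}\leq t_s$ and $R(l^D)=1-R(l)$. The same holds for $l'$.
Hence both rules with $j=1$ apply, and $R(l)$ and $R(l')$ are among the $t_j$.
If $R(l)=t_j$, the rule with the head $(l'\cln t_i)$ applies exactly when
$i\leq s+1-j$. Therefore $R(l')=t_{s+1-j}$. Conversely, consider any of the
$s$ exact valuations $R$ with $R(l)=t_j$ and $R(l')=t_{s+1-j}$. The same
computation shows that it satisfies (\ref{point}). It also satisfies condition
(ii) of Lemma \ref{char}. Indeed, $I\otimes R$ agrees with $R$ on $l^D$ and
$l'^D$, and from these values the rules derive $(l\cln t_j)$ and
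$(l'\cln t_{s+1-j})$.

\smallskip
Let $P_0$ be the union of these programs. It has $2es$ rules. The conditions
of Lemma \ref{char} can be checked block by block, and an exact atom left
outside the blocks retains its value. Thus, $\Rev(P_0,I)$ is indexed by
$\{1,\ldots,s\}^e$.

It remains to remove all but the first $N$ index tuples in the lexicographic
order. Grouping the unwanted tuples by the first position at which they differ
from the $N$th tuple, we write them as a union of at most $e$ products of
intervals. The index of a block lies between $j_1$ and $j_2$ exactly when the
revision satisfies $(l\cln t_{j_1})$ and $(l^D\cln 1-t_{j_2})$, with $l$ and
the $t_j$ taken from that block. Hence each product is described by a rule
body. For each such body add two rules, with the heads $(\inn(a)\cln 1)$ and
$(\out(a)\cln 1)$ for a fixed atom $a$. Call the resulting program $P$.

A consistent model of $P$ satisfies none of the new bodies. If a valuation $R$
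satisfies none of them, then $P_R|I=(P_0)_R|I$. Thus, $\Rev(P,I)$ consists of
exactly the $N$ chosen revisions. \hfill$\Box$

\begin{theorem}\label{count}
If $I$ is complete, then $\rho_I(m)=m^{e(I)+o(1)}$. If, in addition, the
number of exact atoms of $I$ is even, then $\rho_I(m)=\Theta(m^{e(I)})$.
\end{theorem}
Proof. Lemma \ref{build} gives $\rho_I(m)=\Omega(m^{e(I)})$. Let $I$ have $c$
contradictory atoms and $k$ exact atoms. There are $O(m^c)$ profiles, and each
has $q=0$ and $p\leq k$. By Lemma \ref{profile},
$\rho_I(m)=O(m^c\max_{p\leq k}g_p(m))$. The two assertions now follow from
Theorems \ref{floor} and \ref{half}, respectively. \hfill$\Box$

\medskip
For consistent valuations that need not be complete, we obtain an upper bound
by combining the two parts of Lemma \ref{profile}.

\begin{theorem}\label{conscount}
If $I$ is a consistent valuation on $n$ atoms, then
$\rho_I(m)\leq m^{\lfloor(2n-1)/3\rfloor+o(1)}$.
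\end{theorem}
Proof. There are at most $3^n$ profiles. A profile with $p=0$ contributes at
most one revision. By Lemma \ref{profile} and Theorem \ref{floor}, a profile
with $p\geq 1$ contributes at most $m^{w+o(1)}$ revisions, where
$w=\min\{p-1,\lfloor p/2\rfloor+q\}$. Since $q\leq n-p$, the integer $w$
satisfies
\[
w\leq\tfrac13(p-1)+\tfrac23\bigl(n-\tfrac p2\bigr)=\tfrac{2n-1}{3},
\]
and the assertion follows. \hfill$\Box$

\section{The cost of shifting}\label{cost}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
Let $I$ and $I'$ be complete valuations with annotations in $[0,1]$, each on a
finite universe of at least two atoms. Then every program has a shift from $I$
to $I'$, and
\[
\sigma_{I,I'}(m)=m^{e(I)/e(I')+o(1)}.
\]
If both valuations have an even number of exact atoms, then
$\sigma_{I,I'}(m)=\Theta(m^{e(I)/e(I')})$.
\end{theorem}
Proof. A program with at most $m$ rules gives $N\leq\rho_I(m)$ consistent
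justified revisions of $I$. Lemma \ref{build}, applied to $I'$ and $N$,
provides a shift. Hence
\[
\sigma_{I,I'}(m)=O(\rho_I(m)^{1/e(I')}).
\]
On the other hand, any shift of a program attaining $\rho_I(m)$ gives that
many consistent justified revisions of $I'$. Hence
\begin{equation}\label{need}
\rho_{I'}(\sigma_{I,I'}(m))\geq\rho_I(m).
\end{equation}
Both assertions follow from these two inequalities and Theorem \ref{count}.
\hfill$\Box$

\begin{corollary}\label{linear}
For complete valuations $I$ and $I'$, we have
$\sigma_{I,I'}(m)\leq m^{1+o(1)}$ if and only if $e(I)\leq e(I')$.
\end{corollary}

The corollary covers pairs of valuations to which the order isomorphism
theorem of \cite{mpt02} does not apply.

\begin{example}{\rm
On a common universe, let $I(a)=\langle 0,1\rangle$ and
$I'(a)=\langle 0.5,0.5\rangle$ for all $a$. In the lattice of valuations, $I$
has a complement and $I'$ does not. So no order isomorphism maps one to the
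other. Their ranks are equal, however, and shifting in either direction has
almost linear cost.
}\hfill$\Box$
\end{example}

The next example shows the price of removing contradictions from the initial
database. It depends on the parity of the number of atoms.

\begin{example}{\rm
Let $I$ be a complete valuation and $I'$ an exact valuation, both on $n$
atoms.
\begin{enumerate}
\item Suppose that all atoms are contradictory in $I$. For even $n$ the cost
is $\Theta(m^2)$, as in Example \ref{first}. For odd $n$ it is
$m^{2n/(n-1)+o(1)}$. If we allow the exact valuation to have a larger
universe, the cost is at most $m^{1+o(1)}$ if and only if that universe has at
least $2n$ atoms.
\item Suppose that only one atom is contradictory in $I$. For even $n$ the
cost is $m^{1+o(1)}$. For odd $n$ it is $m^{(n+1)/(n-1)+o(1)}$. \hfill$\Box$
\end{enumerate}
}
\end{example}

Completeness of $I'$ cannot be dropped from the first assertion of Theorem
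\ref{main}. If $I'$ assigns $\langle 0,0\rangle$ to every atom then, by Lemma
\ref{char}(ii), no program gives more than one justified revision of $I'$.
Nor can incomplete atoms be used to remove all contradictions cheaply.

\begin{theorem}\label{anycons}
Let $I$ and $I'$ be valuations on $n$ atoms. If all atoms are contradictory in
$I$ and $I'$ is consistent, then
\[
\sigma_{I,I'}(m)\geq m^{n/\lfloor(2n-1)/3\rfloor-o(1)}.
\]
\end{theorem}
Proof. If $\sigma_{I,I'}(m)$ is finite, then (\ref{need}) holds. Apply Theorem
\ref{count} to $I$ and Theorem \ref{conscount} to $I'$. \hfill$\Box$

\medskip
The ratio $n/\lfloor(2n-1)/3\rfloor$ is always greater than $3/2$, and it
equals $3$ for $n=3$.

Finally, one might hope to avoid the growth by using a correspondence between
{\em all} justified revisions that disregards consistency. This does not give
a linear shift either.

\begin{theorem}
Let $I$ and $I'$ be as in Theorem \ref{anycons}. For all large $m$ there is a
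program $P$ with at most $m$ rules such that every program $P'$ that gives as
many justified revisions of $I'$ as $P$ gives of $I$, consistent or not, has
$\Omega(m^2)$ rules.
\end{theorem}
Proof. Let $s=\lfloor m/(2n)\rfloor$. For each revision atom $l$, choose $s$
numbers $t\leq I(l)$. Take them so close to $I(l)$ that any number chosen for
$l$ and any number chosen for $l^D$ sum to more than $1$. Let $P$ consist of
the corresponding rules $(l\cln t)\lar(l\cln t)$. Each of the $s^{2n}$
valuations $R$ formed from the chosen numbers satisfies $T_P(R)=R$ and
$-R\leq_k R\leq_k I$. By Lemma \ref{char}, it is a $P$-justified revision of
$I$.

Let $P'$ have $m'$ rules, and let $R$ be a $P'$-justified revision of $I'$. By
Lemma \ref{char}(ii), $R$ is determined by $I'\otimes R$. If $R(l)<I'(l)$,
then (\ref{point}) gives $R(l^D)>1-I'(l)\geq I'(l^D)$. So, on each atom,
$I'\otimes R$ differs from $I'$ in at most one of the two annotations, and it
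has at most $2(m'+3)$ possible values there. Thus,
$(2(m'+3))^n\geq s^{2n}$, and $m'=\Omega(m^2)$. \hfill$\Box$

\section{Conclusions and further research}\label{concl}

For complete databases over $[0,1]$, the exponent of the cost of shifting is
the ratio of the two ranks. In particular, no extension of the shifting
theorem of \cite{mpt02} that preserves consistent justified revisions can
lower the rank at almost linear cost. The reason is that one contradictory
atom supports, up to a constant factor, as many revisions as two exact atoms,
while an unpaired exact atom adds nothing to the exponent. The last fact is a
consequence of Theorem \ref{floor}, which does not refer to revision
programs.

Three questions remain open. First, our proof of Theorem \ref{floor} uses
compactness and gives no explicit error term. We do not know whether
$g_d(m)=O(m^{\lfloor d/2\rfloor})$ for odd $d\geq 3$.

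Second, we have not determined the growth of $\rho_I$ for general valuations
with incomplete atoms. The largest exponent for a consistent valuation on $n$
atoms lies between $\lfloor n/2\rfloor$ and $\lfloor(2n-1)/3\rfloor$. These
bounds first differ at $n=5$.

Finally, the shifts that attain the upper bound in Theorem \ref{main} use a
correspondence that depends on the program, whereas \cite{mpt02} uses one map
on valuations for all programs. Our lower bounds hold for such uniform shifts
as well, but their cost may be higher.

\end{document}
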